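# Regression-Based Gradient Surrogates Track the Gradient with a Window of Constant Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression-based single-point zeroth-order optimization (ReSZO) descends along the gradient of a linear model fitted to the last $m$ function evaluations. Its existing analysis requires $m$ to exceed the dimension $d$ and assumes a bound on the regression error. We ask what the method computes when $m$ is constant and $d$ is large. The surrogate gradient then lies in a subspace of dimension $m-1$, which suggests a squared cosine of order $m/d$ with the true gradient. We show that its accuracy can instead be independent of $d$, because the trajectory carries a momentum that retains the evaluations that have left the window. For small step sizes, the cosine tends to exactly $2/3$ when $m=3$. When $m=2$, it tends to zero even on linear objectives. For large constant $m$, after a short warm start, the relative squared error tends to $(3\pi^2/2+o(1))/m^3$. In high dimension, ReSZO therefore attains two-point convergence rates with $O(d)$ memory and arithmetic per iteration, without the regression assumption.

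## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is smooth and can be accessed only through its values. Single-point zeroth-order (ZO) methods [2, 4] make one query per iteration and are classically much slower than two-point methods [3]. Chen and Ren [1] narrow this gap with L-ReSZO, which fits a linear surrogate to the $m$ most recent evaluations. For $m>d$, they obtain the two-point rates up to a factor $C_d$. This factor comes from an assumed bound on the regression error, and they estimate it as $O(d)$ heuristically and $O(\sqrt d)$ empirically.

**Motivation.** The requirement $m>d$ looks unavoidable. A window of $m$ points determines only $m-1$ directional derivatives, and $m-1$ random directions capture a fraction $(m-1)/d$ of the squared gradient norm. Yet the appendix of [1] reports an experiment with $d=132$ in which $m=6$ worked better than a long window. Since the points in the window are produced by earlier surrogate gradients, their directions are far from random. This raises a question:

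> *Can a surrogate fitted to a constant number of evaluations approximate the full gradient in arbitrarily high dimension?*

**Contribution.** We show that it can, and we compute the limiting error.

1. (*Mechanism.*) The high-dimensional L-ReSZO recursion has a stationary orbit whose regression coefficients form a sine arch. Near this orbit, the trajectory has an almost conserved momentum that accumulates gradient information over about $d$ iterations.
2. (*Exact accuracy.*) For $m=3$ and small steps, the squared cosine with the gradient follows the curve $\frac49(1-e^{-3t/(4d)})$. This holds with the initialization of [1]. A window of two points fails. For all sufficiently large constant $m$, with a warm start, the limiting relative squared error is $\frac{3\pi^2}{2m^3}(1+O(m^{-1/2}))$.
3. (*Convergence rates.*) The same windows give the two-point rates without the factor $C_d$ (Table 1). Any step size from $1/(dL)$ to $1/(L\,\mathrm{polylog}\,T)$ works, where $L$ is the smoothness constant and $T$ is the horizon.

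**Table 1.** Iteration complexity for $1$-smooth objectives.

| Method | Window | Regression assumption | $\mu$-strongly convex | Nonconvex |
|---|---|---|---|---|
| Two-point ZO [3] | – | – | $O(\frac d\mu\log\frac1\varepsilon)$ | $O(d/\varepsilon)$ |
| L-ReSZO [1] | $m>d$ | yes | $O(C_d\frac d\mu\log\frac1\varepsilon)$ | $O(C_dd/\varepsilon)$ |
| **L-ReSZO, this work** | $m=3$ | no | $O(\frac d\mu\log\frac1\varepsilon)$ | $O(d/\varepsilon)$ |

*Accuracy means the optimality gap or the average squared gradient norm. The last row holds with high probability when $d$ is large and $\log T=o(d^{1/10})$.*

**Related Work.** Standard gradient approximations use at least of order $d$ samples to guarantee a small relative error [9]. Bounds for underdetermined simplex gradients control only the projection of the gradient onto the sampled directions [10].

The closest work is that of Meier et al. [5], who store the previous estimate and probe it at each iterate together with fresh random directions. They show that the cosine tends to one on linear functions. Cheng, Wu and Zhu [6] analyze this scheme for smooth convex functions with a directional-derivative oracle, and prove that its rate is insensitive to the step size. Theorem 2 is an analogue of that result. SEGA [7] and the guided subspace method of [8] also keep an explicit gradient estimate. L-ReSZO makes a single query per iterate and refits its model from scratch, so any longer memory must come from its dynamics.

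The nonconvex two-point rate has recently been obtained by a one-point direct-search method [11], which does not estimate gradients. Our averaging argument uses the classical perturbed test function technique [12].

## 2 Preliminaries

Let $u_t$ be independent uniform unit vectors in $\mathbb R^d$. L-ReSZO [1] iterates

$$\delta_t=\|x_t-x_{t-1}\|,\qquad \hat x_t=x_t+\delta_tu_t,\qquad x_{t+1}=x_t-\eta g_t,\tag{2}$$

where $g_t$ is the minimum-norm least-squares solution of

$$\langle g,\hat x_{t-i}-\hat x_t\rangle=f(\hat x_{t-i})-f(\hat x_t),\qquad 1\le i\le n:=m-1 .$$

We let $t=0$ be the first regression step. An initial phase supplies $x_0$, $\delta_0$ and $\hat x_{-1},\dots,\hat x_{-n}$. In [1], it consists of $m$ steps of the residual-feedback method (RSZO) [4]:

$$\hat x_t=x_t+\tilde\delta u_t,\qquad x_{t+1}=x_t-\frac{\tilde\eta d}{\tilde\delta}\big(f(\hat x_t)-f(\hat x_{t-1})\big)u_t.\tag{3}$$

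The first of these steps has no residual, and we let it leave the iterate unchanged.

Write $a_t=\nabla f(x_t)$ and

$$s_k=\frac{\hat x_{k-1}-\hat x_k}\eta,\quad b_k=\frac{\hat x_{k-1}-x_k}\eta,\quad e_k=\frac{x_k-\hat x_k}\eta,\quad \phi_k=\frac{f(\hat x_{k-1})-f(\hat x_k)}\eta,\quad\psi_k=\|e_k\|^2 .$$

We call $s_t,\dots,s_{t-n+1}$ the *window* at time $t$. If these vectors are linearly independent, then (2) reads

$$s_t=b_t+e_t,\qquad g_t=\sum_{i=1}^np_{t,i}\,s_{t+1-i},\qquad b_{t+1}=g_t-e_t,\qquad\psi_{t+1}=\|g_t\|^2,\tag{4}$$

with coefficients $p_{t,i}$ determined by $\langle g_t,s_k\rangle=\phi_k$ on the window. For a linear objective with gradient $a$, the vector $g_t$ is the orthogonal projection of $a$ onto the span of the window.

## 3 Regression-Based Zeroth-Order Optimization with a Short Window

### 3.1 The Stationary Orbit

Let $m\ge3$ and $\vartheta=\pi/m$. Define

$$p_i=\tan\tfrac\vartheta2\,\sin i\vartheta\quad(1\le i\le n),\qquad q_l=\sum_{i>l}p_i\quad(l\ge0),$$

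$$\kappa=p_1=1-\cos\vartheta,\qquad\nu=\frac{2\kappa}m<1,\qquad\sigma=\frac2{m(1-\nu)},$$

with $p_i=0$ for other $i$. Elementary trigonometry gives

$$q_0=1,\qquad\sum_lq_l=\frac m2,\qquad p_{l+1}-p_l=\kappa(q_l-q_{n-l})\quad(0\le l\le n).\tag{5}$$

In high dimension, each new perturbation is nearly orthogonal to the gradient and to the current window. We idealize this in a Hilbert space with orthonormal vectors $w_*$, $\hat h$ and $(e_k)_{k\in\mathbb Z}$. Put $h=\hat h/\sqrt{1-\nu}$ and $a=h+w_*$.

**Lemma 1.** *There is a stationary sequence $s_k^\circ\in\overline{\mathrm{span}}\{e_j:j\le k\}$ with $\sum_lq_ls^\circ_{k-l}=e_k$. The vectors $s_k=(1-\nu)h+s_k^\circ$ solve (4) for the linear objective with gradient $a$, with $p_{t,i}=p_i$ and $\psi_t=1$. The vector $g_t^\circ=\sum_ip_is^\circ_{t+1-i}$ satisfies $\|g^\circ_t\|^2=\nu$.*

We call this solution the *orbit*. For any run of (4), define the *momentum*

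$$M_t=b_t+\sum_{l=1}^{n-1}q_ls_{t-l}.$$

Since $b_{t+1}-b_t=g_t-s_t$, it satisfies

$$M_{t+1}-M_t=\sum_i(p_{t,i}-p_i)\,s_{t+1-i}.\tag{6}$$

On the orbit, $M_t=h/\sigma$ at all times. Thus the part $h$ of the gradient is retained forever, although the window is replaced every $m$ steps. The part $w_*$ has not yet been learned.

### 3.2 Gain and Loss

Let $v_t=(b_t,s_{t-1},\dots,s_{t-n+1})$. Take the inner products of these vectors with one another and with $a_t$, divide them by $\psi_t$, and subtract their values on the orbit. We call the resulting vector $X_t$ the *shape*. Let $\epsilon_t\in\mathbb R^m$ list the inner products of $e_t$ with $v_t$ and $a_t$, divided by $\psi_t$.

For a linear objective, (4) gives $X_{t+1}=\mathcal F(X_t,\epsilon_t)$. The map $\mathcal F$ is rational, depends only on $m$, and satisfies $\mathcal F(0,0)=0$. It is smooth near the origin because the window of the orbit is linearly independent. We write its linearization as $AX+A'\epsilon$.

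In finite dimension, $\epsilon_t$ is small but nonzero. To measure its effect, take a unit vector $w$ orthogonal to all $e_k$ with $k\ge0$. Tilt $e_0$ on the orbit to $\sqrt{1-\varepsilon^2}\,e_0+\varepsilon w$, and continue (4) with the directions of $e_1,e_2,\dots$ unchanged. A dot denotes the derivative at $\varepsilon=0$. If $A$ has spectral radius below one, the series

$$B(w)=\sigma\sum_{t\ge0}\sum_i\dot p_{t,i}\,s^\circ_{t+1-i}\tag{7}$$

converges. It describes the permanent change in the direction of the momentum. We define the *gain* and the *loss* by

$$\gamma=1-\|B(w_*)-e_0\|^2,\qquad\ell=\|B(\hat h)\|^2+\sum_{j<0}\|B(e_j)\|^2,$$

and set

$$\alpha=(1-\nu)\gamma,\qquad\beta_m=\gamma+(1-\nu)\ell,\qquad\rho_m=\alpha/\beta_m.\tag{8}$$

### 3.3 Initialization

The following procedure places the method near the orbit using $N+m$ queries. Theorem 3 will show that it is unnecessary for $m=3$.

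**Algorithm 1 (Warm start).**

1. Draw an orthonormal basis of a uniformly random $N$-dimensional subspace $W$. Let $\tilde h\in W$ be the forward-difference gradient at $x_0$ in this basis, with radius $\tilde\delta$.
2. On the orbit, the span of $v_0$ has dimension $n$ and contains $h$. Choose a multiple $\Omega$ of a linear isometry from this span into $W$ such that $\Omega h=\tilde h$.
3. Using the vectors of the orbit, query $\hat x_{-1}=x_0+\eta\Omega b_0$ and $\hat x_{k-1}=\hat x_k+\eta\Omega s_k$ for $k=-1,\dots,1-n$.
4. Run (2) with $\delta_0=\eta\sqrt{1-\nu}\,\|\tilde h\|$.

## 4 Theoretical Convergence Analysis

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $m$. In statements about $m\to\infty$, they are absolute. We write $Y=(\eta L+1/d)^{-1}$ and $f^*=\inf f$. All proofs are in the Appendix.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz and is nonzero at the initial point.*

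The analysis depends on one property of the integer $m$, which involves neither $f$ nor $d$.

**Condition 1.** *The matrix $A$ has spectral radius below one, and $\gamma>0$.*

**Lemma 2.** *Condition 1 holds for $m=3$, with $\gamma=1/2$ and $\ell=3/8$. It also holds for all $m\ge m_0$, where $m_0$ is an absolute constant. As $m\to\infty$,*

$$\gamma=1-O(1/m),\qquad\ell=\frac{\pi^2}{2m^3}\big(1+O(m^{-1/2})\big).$$

The next lemma describes a run that starts near the orbit.

**Lemma 3.** *Under Assumption 1 and Condition 1, there is $r_0>0$, depending only on $m$, with the following property. Suppose that $|X_0|\le r_0$, $K:=d\psi_0/\|a_0\|^2\ge C$ and $Y\ge C$. Then, for $T\ge1$, with probability at least $1-Ce^{-cK^{1/10}}-CTe^{-cY^{1/10}}$, the following hold for all $t\le T$:*

- *(a) $\langle a_t,g_t\rangle=(1+O(\eta L))\|g_t\|^2$ and $f(x_{t+1})\le f(x_t)-\frac\eta2\|g_t\|^2$.*
- *(b) $\|g_t\|^2\ge c\min(K+t,Y)\,\|a_t\|^2/d$.*
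- *(c) If $\eta Ld\le1$, then $\|g_t\|^2/\|a_t\|^2=\rho_m(1-e^{-\beta_mt/d})+O(\eta Ld+d^{-1/10}+K/d)$.*

In Theorems 1 and 2, we suppose that Assumption 1 holds and that $m=3$ or $m\ge m_0$. The method is started by Algorithm 1 with $C\le N\le d$ and $\tilde\delta\le c\|a_0\|/(L\sqrt d)$. Each conclusion holds with probability at least

$$1-Ce^{-cN^{1/10}}-CTe^{-cY^{1/10}}.$$

**Theorem 1 (Accuracy).** *If $\eta\le1/(dL)$, then for all $t\le T$, both $\cos^2(g_t,\nabla f(x_t))$ and $1-\|g_t-\nabla f(x_t)\|^2/\|\nabla f(x_t)\|^2$ equal*

$$\rho_m\big(1-e^{-\beta_mt/d}\big)+O\big(\eta Ld+d^{-1/10}+N/d\big).$$

*Here $\rho_3=4/9$ and $\beta_3=3/4$. As $m\to\infty$,*

$$1-\rho_m=\frac{3\pi^2}{2m^3}\big(1+O(m^{-1/2})\big),\qquad\beta_m=1+O(1/m).$$

The key inequality in [1] is $\|g_t-\nabla f(x_t)\|\le\varepsilon\|\nabla f(x_t)\|$. For large $d$ and small $\eta Ld$ and $N/d$, Theorem 1 gives it with a window of length $O(\varepsilon^{-2/3})$, after $O(d\log(2/\varepsilon))$ iterations.

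For larger steps, the guaranteed squared cosine shrinks in inverse proportion to the step size, so the guaranteed decrease per iteration stays the same.

**Theorem 2 (Rates).** *If $1/(dL)\le\eta\le c/L$ and $T\ge2d$, then*

$$\frac1{T-d}\sum_{t=d}^{T-1}\|\nabla f(x_t)\|^2\le\frac{CdL\,(f(x_0)-f^*)}T .$$

*If $f$ is also $\mu$-strongly convex, then*

$$f(x_T)-f^*\le2\Big(1-\frac{c\mu}{dL}\Big)^{T-d}(f(x_0)-f^*).$$

With three points, the method finds the orbit by itself.

**Theorem 3 (No warm start).** *Let $m=3$ and let Assumption 1 hold. Use the initial phase (3) with $\tilde\eta=\eta/d$ and $\tilde\delta=\Theta(\eta\|\nabla f(x_{-3})\|/\sqrt d)$. Consider any sequence of problems with $d\to\infty$, $\eta L\to0$ and $\log T=o(Y^{1/10})$. Then the conclusions of Theorem 1 (with $N=0$) and Theorem 2 hold, in their respective step-size ranges, with probability tending to one.*

No shorter window has a positive limiting cosine.

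**Proposition 1.** *Let $m=2$ and let $f$ be linear and nonconstant. For any initialization with $\delta_0>0$,*

$$\mathbb E\cos^2(g_t,\nabla f)\le\frac1{t+1}+Cd^{-1/4}.$$

## 5 Conclusion

L-ReSZO retains information far beyond its regression window. Three evaluations give a limiting cosine of $2/3$, and for long constant windows the relative squared error decays as $m^{-3}$.

We have not computed $m_0$ or verified Condition 1 for $4\le m<m_0$. In particular, we make no quantitative claim about the experiment with $m=6$ in [1]. For any given $m$, the condition is a finite algebraic check, after which Theorems 1 and 2 apply. It also remains open whether the warm start can be removed for $m>3$, and whether the effect survives noisy evaluations.

## Appendix A: Proofs for Theoretical Convergence Analysis

### A.1 Proof of Lemma 1

A polynomial with strictly decreasing positive coefficients has no zero in the closed unit disk (Eneström–Kakeya). This applies to $q(z)=\sum_lq_lz^l$, so the causal filter $1/q$ applied to $(e_k)$ defines $s^\circ$. Subtracting consecutive equations $\sum_lq_ls^\circ_{k-l}=e_k$ gives

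$$s_k=\sum_ip_is_{k-i}+e_k-e_{k-1}.$$

It remains to check that $g_t=(1-\nu)h+g_t^\circ$ interpolates the window and has norm one.

The vector $\sum_lq_ls^\circ_{t+1-l}=e_{t+1}$ is orthogonal to $s_j^\circ$ for $j\le t$. Since $\langle s_j^\circ,s_k^\circ\rangle$ depends only on $|j-k|$, the reversed combination $\sum_{l=0}^nq_{n-l}s^\circ_{t+1-l}$ is orthogonal to $s^\circ_j$ for $j\ge t+2-n$. By (5), $g^\circ_{t+1}-g^\circ_t$ is therefore orthogonal to $s_j^\circ$ for $t+2-n\le j\le t$.

By stationarity, $\langle g_t^\circ,s_j^\circ\rangle$ is then constant on the window. The constant is $\nu$, because

$$\kappa=\langle g_t^\circ,e_t\rangle=\sum_lq_l\langle g_t^\circ,s^\circ_{t-l}\rangle .$$

Hence $\|g_t^\circ\|^2=\nu$, $\|g_t\|=1$, and $\langle g_t,s_j\rangle=1=\langle a,s_j\rangle$ on the window. ∎

### A.2 Proof of Lemma 2

**Step 1: The linearized equations.** For a linear objective and $k<j\le k+n$, the recursion (4) gives

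$$\begin{aligned}\phi_k&=\psi_k+\langle a,e_k-e_{k-1}\rangle,\\ \langle s_j,s_k\rangle&=\phi_k+\langle e_j-e_{j-1},s_k\rangle,\\ \|s_k\|^2&=2\psi_k+\psi_{k-1}-2\langle g_{k-1},e_{k-1}\rangle+2\langle b_k,e_k\rangle.\end{aligned}\tag{9}$$

If each $e_k$ is orthogonal to $a$ and to all earlier vectors, these become

$$\phi_k=\psi_k,\qquad\langle s_j,s_k\rangle=\psi_k1_{j\ge k+2},\qquad\|s_k\|^2=2\psi_k+(1-2p_{k-1,1})\psi_{k-1}.\tag{10}$$

On the orbit, the Gram matrix of the window is thus $\mathcal L+\mathbf1\mathbf1^\top$, where

$$(\mathcal Lx)_i=2x_i\cos\vartheta-x_{i-1}-x_{i+1},\qquad x_0=x_m=0.$$

Note that $\mathcal Lp=0$.

Put $\omega=\langle w,a\rangle$ and $\chi_k=\langle w,a-s_k\rangle$. By (9), the tilt adds the following first-order terms to (10):

- $\omega$ to $\phi_0$ and $\langle s_j,s_0\rangle$, and $-\omega$ to $\phi_1$ and $\langle s_j,s_1\rangle$, for $j\ge2$;
- $\omega-\chi_k$ to $\langle s_0,s_k\rangle$, and $\chi_k-\omega$ to $\langle s_1,s_k\rangle$, for $k<0$;
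- $2(\omega-\chi_0)$ to $\|s_0\|^2$, $\chi_0$ to $\langle s_1,s_0\rangle$, and $2(\chi_1-\omega)$ to $\|s_1\|^2$.

Let $\zeta_t=\dot p_{t,1}$ and $\Delta_t=\dot\psi_{t+1}-\dot\psi_t$. Differentiating $\psi_{t+1}=\sum_ip_{t,i}\phi_{t+1-i}$ gives

$$\mathbf1^\top\dot p_t=\sum_lq_l\Delta_{t-l}+H_t.\tag{11}$$

Differentiating $\langle g_t,s_{t+1-i}\rangle=\phi_{t+1-i}$ and substituting (11) gives

$$(\mathcal L\dot p_t)_i=2p_i\zeta_{t-i}-(p_i-p_{i-1})\Delta_{t-i}-\sum_{l<i}q_l\Delta_{t-l}+F_{t,i}.\tag{12}$$

To state the forcing terms, put $G_t=p_{t+1}-p_t$ and $S_t=\sum_{k\le0}p_{t+1-k}\chi_k$, so that $\chi_1=S_0$. With $k=t+1-i$, they are

$$H_t=-\omega G_t,\qquad F_{t,i}=G_t\chi_k1_{k\le0}+S_t(1_{k=0}-1_{k=1})-2S_0p_t1_{k=1}.\tag{13}$$

In $G_t$ and (13), $p_t$ denotes the sine weight with index $t$. Both forcing terms vanish for $t>n$.

The same equations govern $A$. Start from any shape near zero and take $\epsilon_t\equiv0$. After $2m$ steps, (10) holds throughout the window. From then on, (11) and (12) hold without forcing, and the linearized shape is a linear function of recent values of $\zeta$ and $\Delta$. So $A$ has spectral radius below one if all unforced solutions decay.

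Below, $\zeta(z)=\sum_t\zeta_tz^t$, and likewise for the other sequences.

**Step 2: The case $m=3$.** Here $p=(\frac12,\frac12)$, $q(z)=1+z/2$, $\nu=1/3$ and $\sigma=1$. Write $\zeta'_t=\dot p_{t,2}$, and let $F_1,F_2$ be the generating functions of the two rows of $F$. Equations (11) and (12) become

$$(2-z)\zeta=F_1+H,\qquad2\zeta'=z^2\zeta+F_2+H,\qquad(1+z/2)\Delta=\zeta+\zeta'-H .$$

The only poles are $\pm2$, so unforced solutions decay. By (13),

$$F_1=(1-z)\big(\chi_0+\tfrac12\chi_{-1}\big),\qquad F_2=\tfrac12(1-z)\big(\chi_{-1}+(\chi_0+\chi_{-1})z\big),\qquad H=-\tfrac\omega2(1-z^2).$$

Since $s_k^\circ=\sum_{i\ge0}(-\frac12)^ie_{k-i}$, on the unit circle we have

$$\hat B(z):=\sum_k\langle B,e_k\rangle z^k=\frac{z\zeta+\zeta'}{z+1/2}.$$

The map $B$ is linear, and it vanishes on vectors orthogonal to $w_*$, $\hat h$ and $s^\circ_{-1}$. Hence $\ell$ is the sum of the contributions of $\hat h$ and $s^\circ_{-1}/\|s^\circ_{-1}\|$. Let $E(z)=(1+z/2)/(z+1/2)$, which has modulus one on the circle. Substitution gives:

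| $w$ | $(\omega,\chi_0,\chi_{-1})$ | Function | Squared $L^2$ norm |
|---|---|---|---|
| $w_*$ | $(1,1,1)$ | $1-\hat B=\frac12(1+z^2)E$ | $1/2$ |
| $\frac{\sqrt3}2s^\circ_{-1}$ | $(0,1,-2)/\sqrt3$ | $\hat B=-\frac{1-z}{2\sqrt3}E$ | $1/6$ |
| $\hat h$ | $\sqrt{3/2}\,(1,\frac13,\frac13)$ | $\hat B=-\sqrt{3/2}\,(1-z)\big(\frac16+\frac{z^2}{2(2-z)}\big)E$ | $5/24$ |

Thus $\gamma=1/2$ and $\ell=\frac16+\frac5{24}=\frac38$.

**Step 3: Stability for large $m$.** For the rest of this proof, constants are absolute. The vector with entries $\theta_i=\frac12(1+\cos i\vartheta-\sin i\vartheta)$ satisfies $(\mathcal L\theta)_i=1_{i=1}-\kappa$. Pairing (12) with $p$ and with $\theta$, and using (11), gives

$$U\Delta-P\zeta=p^\top F,\qquad(1-R)\zeta+J\Delta=\theta^\top F+\kappa H.\tag{14}$$

Here, with $i$ ranging over $1,\dots,n$,

$$P=2\sum_ip_i^2z^i,\qquad R=2\sum_i\theta_ip_iz^i,\qquad U=\sum_lq_l^2z^l+\sum_ip_i(p_i-p_{i-1})z^i,$$

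$$J=\sum_lq_l\Big(\sum_{i>l}\theta_i\Big)z^l+\sum_i\theta_i(p_i-p_{i-1})z^i-\kappa q(z).$$

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. Riemann sums give

$$\|R\|_1\to\frac12\int_0^\pi\sin x\,|1+\cos x-\sin x|\,dx=\frac12,$$

$$\vartheta^2\|J\|_1\to\frac14\int_0^\pi(1+\cos x)\,|\pi-1-x-\sin x-\cos x|\,dx .$$

By Cauchy–Schwarz with weight $1+\cos x$, the second limit is at most

$$\frac14\Big[\pi\Big(\frac{\pi^3}3-\frac{3\pi^2}2+\frac{5\pi}2-\frac83\Big)\Big]^{1/2}<0.38 .$$

Write $z=e^{-\mathrm i\vartheta\xi}$ with $|\xi|\le m$, and put $\bar\xi=1+|\xi|$. By summation by parts, a sequence supported on $[0,m]$ with total variation $V$ has generating function $O(Vm/\bar\xi)$. Hence

$$|J|\le\frac{Cm^2}{\bar\xi},\qquad\Big|\sum_{l<i}q_lz^l\Big|\le\frac{Cm}{\bar\xi}.\tag{15}$$

We claim that, uniformly on the circle,

$$|U|\ge\frac{cm}{\bar\xi},\qquad|q|\ge\frac{cm}{\bar\xi},\qquad|P/U|\le\big(\tfrac54+o(1)\big)\vartheta^2.\tag{16}$$

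Summation by parts gives

$$(1-z)q=1+O(1/\bar\xi),\qquad(1-z)U=1+O(1/\bar\xi),\qquad(1-z)P=O(m^{-2}/\bar\xi).$$

This proves (16) when $|\xi|$ exceeds a large constant.

For bounded $\xi$, the functions $\vartheta q$, $\vartheta U$ and $P/\vartheta$ converge uniformly to the Fourier transforms over $[0,\pi]$ of $\frac12(1+\cos x)$, $\frac14(1+\cos x)^2$ and $\frac12\sin^2x$. The first two transforms have no real zero, as one sees by integrating by parts, since the integrands decrease strictly from one to zero. Call the last two $U_\infty$ and $P_\infty$. Direct integration gives

$$\Big|\frac{U_\infty}{P_\infty}\Big|^2=\Big(\frac{3-\xi^2}2\Big)^2+\Big(\frac{\xi^2(4-\xi^2)}{2(1-\xi^2)}\cot\frac{\pi\xi}2\Big)^2 .$$

The first term is at least $0.8^2$ unless $1.4<\xi^2<4.6$. In that range, apply the inequality $x\cot x\ge1-4x^2/\pi^2$, valid for $|x|<\pi/2$ [13], at $x=\pi(|\xi|-2)/2$. It shows that the second term is at least $(\xi^2(3-|\xi|)/\pi)^2>0.8^2$. This proves (16).

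The first sum in $U$ has strictly decreasing coefficients, and the second is $O(m^{-2})$. By (16) and Rouché's theorem, $U$ has no zero in the closed disk. On the circle,

$$|R-JP/U|\le0.5+0.38\cdot\tfrac54+o(1)<0.98,\tag{17}$$

and the maximum principle extends this bound to the disk. Thus the determinant $U(1-R)+JP$ of (14) has no zero in the closed disk, and unforced solutions decay.

**Step 4: Response to a general forcing.** Let $(F,H)$ be any finitely supported forcing in (11) and (12), with zero initial data, and define $B$ by (7). We claim that

$$\|B\|\le Cm^{-1/2}\,\mathsf f,\qquad\text{where }\mathsf f=\sum_{t,i}|F_{t,i}|+m^{-2}\sum_t|H_t| .\tag{18}$$

Fix $z$ on the circle. Equations (14)–(17) give $|\zeta|\le C\mathsf f$ and $|\Delta|\le C\mathsf f\bar\xi/m^2$. By (15), the transformed right side of (12) then has $\ell^1$ norm $O(\mathsf f)$ in the index $i$.

Let $x_i=\sum_t\dot p_{t,i}z^t$. Solve (12) forward from $x_0=0$ and $x_1=\zeta$, using the kernel $\sin(i\vartheta)/\sin\vartheta$. This gives $|x_i|\le Cm\mathsf f$ and $|x_i-x_{i-1}|\le C\mathsf f$ for $i\le m$. By (12) again, the second differences of $x$, extended by zero, have $\ell^1$ norm $O(\mathsf f)$. Therefore

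$$D(z):=\sum_ix_iz^{1-i}=O(\mathsf fm^2/\bar\xi^2).$$

By Parseval's identity and (16),

$$\|B\|^2=\frac1{2m}\int_{-m}^m\Big|\frac{\sigma D}q\Big|^2d\xi\le\frac{C\mathsf f^2}m,$$

which proves (18).

We also need the response to a *dipole at $(t,j)$*, where $t-n\le j\le t$. This is the forcing $F_{t,i}=1_{k=j}-1_{k=j+1}$, with $k=t+1-i$, at the single time $t$. Its response is

$$B=\sigma e_j+O\big(m^{-3/2}+m^{-1/2}1_{j=t}\big).\tag{19}$$

To see this, subtract from $\dot p_t$ the vector $x_i=1_{i\ge t+1-j}-i/m$, which satisfies $\mathcal Lx=F_t-2\kappa x$. The remainder is forced by $2\kappa x$ at time $t$, by $2p_ix_1$ in row $i$ at time $t+i$, and by $H_t=-\mathbf1^\top x$. So (18) applies to it with $\mathsf f=O(1/m+1_{j=t})$. Since $s_k^\circ=e_k-e_{k-1}+g^\circ_{k-1}$, the subtracted vector contributes

$$\sigma\Big[\sum_{i=1}^m(x_i-x_{i-1})e_{t+1-i}+O(m\sqrt\nu)\Big]=\sigma e_j+O(m^{-3/2}).$$

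**Step 5: The gain and the loss.** Note that $|G_t|\le Cm^{-2}$.

For $w=w_*$, we have $\omega=\chi_k=1$ and $S_t=q_t$. The middle term of $F$ in (13) consists of dipoles at $(t,0)$ with total weight $m/2$. The remaining forcing has $\mathsf f=O(1)$. Hence $B(w_*)=e_0+O(m^{-1/2})$ and $\gamma=1-O(1/m)$.

For $w=\hat h$, we have $\chi_k=\nu\omega$. The forcing is $\nu\omega$ times the previous one, plus a term in $H$ with $\mathsf f=O(m^{-3})$. Hence $\|B(\hat h)\|=O(m^{-3})$.

For $w=e_j$ with $j<0$, we have $\omega=0$ and

$$\chi_k=-(1_{k=j}-1_{k=j+1})-\langle e_j,g^\circ_{k-1}\rangle .$$

We split (13) into three parts and measure errors in the $\ell^2$ norm over $j$.

1. The first part consists of dipoles at $(t,j)$ with weights $-G_t$, for $0\le t\le n+j$. Their total weight is $-p_{m+j}$. By (19), they contribute $-\sigma p_{m+j}e_j$ with error $O(m^{-2})$.
2. The second part consists of dipoles at $(t,0)$ with weights $S_t$. Their total weight is $\sum_lq_l\chi_{-l}=-\langle e_j,e_0\rangle=0$. Each $S_t$ has $\ell^2$ norm at most $(\sum_iG_i^2)^{1/2}+\sqrt\nu=O(m^{-3/2})$. By (19), they contribute $O(m^{-2})$.
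3. The remaining terms are $-G_t\langle e_j,g^\circ_{k-1}\rangle1_{k\le0}$ and $-2S_0p_t1_{k=1}$. By Minkowski's inequality, their $\mathsf f$ has $\ell^2$ norm $O(m^{-3/2})$. By (18), they contribute $O(m^{-2})$.

Thus $\sqrt\ell=\sigma\|p\|+O(m^{-2})$. Since $\|p\|^2=\frac m2\tan^2\frac\pi{2m}$, the lemma follows. ∎

### A.3 Proof of Lemma 3

**Step 1: The learned part of the gradient changes only at second order.** Let $h_t$ be the projection of $a_t$ onto the line through $M_t$, and put $\Theta_t=\|h_t\|^2$. First let $f$ be linear. Then $\Theta_{t+1}/\Theta_t$ is a smooth function of $(X_t,\epsilon_t)$ near zero. Normalize $\psi_t=1$. Expanding $\langle a,M\rangle^2/\|M\|^2$ and using (6) gives, up to third-order terms,

$$\Theta_{t+1}-\Theta_t=2\sigma\sum_i(p_{t,i}-p_i)\langle a-h_t,s_{t+1-i}\rangle-\sigma^2\Big\|\sum_i(p_{t,i}-p_i)s^\circ_{t+1-i}\Big\|^2.\tag{20}$$

Both $p_{t,i}-p_i$ and $\langle a-h_t,s_k\rangle$ vanish on the orbit. Hence, for a quadratic form $Q$,

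$$\Theta_{t+1}/\Theta_t=1+Q(X_t,\epsilon_t)+O(|X_t|^3+|\epsilon_t|^3).$$

Define $V(X)=\sum_{j\ge0}Q(A^jX,0)$ and $\bar Q(\epsilon)=Q(0,\epsilon)+V(A'\epsilon)$. Then, for a bilinear form $\mathcal B$,

$$Q(X,\epsilon)+V(AX+A'\epsilon)-V(X)=\mathcal B(X,\epsilon)+\bar Q(\epsilon).\tag{21}$$

We evaluate $\bar Q$ using the tilt of Section 3.2. Let $\epsilon(w)=\dot\epsilon_0$, and let $B_t$ be the term of index $t$ in (7), including the factor $\sigma$. By (6), $\dot h_t=\sum_{j<t}B_j$ and $\dot M_t\perp w_*$. Differentiating $\sum_lq_ls_{k-l}=M_k+e_k$ then gives

$$\langle w_*,\dot s_k\rangle=\langle w_*,w\rangle\langle e_0,s_k\rangle .$$

So the coefficient of $\varepsilon^2$ in (20) is

$$2\Big\langle B_t,\ \langle w_*,w\rangle e_0-\sum_{j<t}B_j\Big\rangle-\|B_t\|^2 .$$

Summing over $t$ and dividing by the value $\Theta=1/(1-\nu)$ on the orbit yields

$$\bar Q(\epsilon(w))=(1-\nu)\big(2\langle w_*,w\rangle\langle B(w),e_0\rangle-\|B(w)\|^2\big).\tag{22}$$

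**Step 2: The drift.** Now let $f$ be $L$-smooth. Choose a norm in which $A$ is a strict contraction, and suppose that $|X_t|$, $|\epsilon_t|$ and $\eta L$ are at most a small constant $r$.

The window points lie within $O(\eta\sqrt{\psi_t})$ of $x_t$, so

$$\phi_k=\langle a_t,s_k\rangle+O(\eta L\psi_t).$$

Consequently $\langle a_t-g_t,g_t\rangle=O(\eta L\psi_t)$ and $\|g_t\|^2=(1+O(r))\psi_t$. With smoothness, this gives (a). We also have $\|a_{t+1}-a_t\|\le C\eta L\sqrt{\psi_t}$ and $\psi_t\le C\Theta_t\le C\|a_t\|^2$. Hence the formulas for $X_{t+1}$ and $\Theta_{t+1}/\Theta_t$ from the linear case hold up to $O(\eta L)$.

Define

$$y_t=\frac{d(1-\nu)\,\Theta_t\,(1+V(X_t))}{\|a_t\|^2}=\frac{d\psi_t}{\|a_t\|^2}\big(1+O(|X_t|)\big)\le Cd .$$

By (21), for some $\lambda<1$,

$$|X_{t+1}|\le\lambda|X_t|+C(|\epsilon_t|+\eta L),\tag{23}$$

$$y_{t+1}/y_t=1+\mathcal B(X_t,\epsilon_t)+\bar Q(\epsilon_t)+O(|X_t|^3+|\epsilon_t|^3+\eta L).\tag{24}$$

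We fix $r$ so small that $\lambda y_{t+1}/y_t\le\bar\lambda$ for a constant $\bar\lambda<1$.

Given the past, $\epsilon_t$ has mean zero, and its covariance is the Gram matrix of $(v_t,a_t)$ divided by $d\psi_t$. By Parseval's identity on the orbit, $d$ times this covariance equals

$$\sum_{w\in\{\hat h,e_{-1},e_{-2},\dots\}}\epsilon(w)\epsilon(w)^\top+\Big(\frac{\|a_t\|^2}{\psi_t}-\frac1{1-\nu}\Big)\epsilon(w_*)\epsilon(w_*)^\top+O(|X_t|).$$

With (22) and (8), this gives

$$y_t\,\mathbb E_t\bar Q(\epsilon_t)=\alpha-\beta_my_t/d+O(|X_t|).\tag{25}$$

**Step 3: Concentration.** Let $Z_t$ be $\sqrt d$ times the norm of the projection of $u_t$ onto the span of $(v_t,a_t)$. This span has dimension at most $m$, so $\mathbb P_t(Z_t>x)\le Ce^{-cx^2}$. If $|X_t|\le r$, then $|\epsilon_t|\le CZ_t/\sqrt{y_t}$.

Put $\Lambda_t=\min(K+t,Y)^{1/10}$. Let $\tau$ be the first time at which $|X_t|>r$ or $y_t<c_0\Lambda_t^{10}$. The constant $c_0\le1/8$ is fixed in Step 4, and the lower bound on $K$ and $Y$ is chosen after it. For small $r_0$, we have $K/2\le y_0\le2K$, so $\tau>0$.

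Suppose that $Z_t\le\Lambda_t$ for all $t\le T$. Then $|\epsilon_t|\le r$ before $\tau$. Iterating (23) gives, for $t\le\min(\tau,T)$,

$$|X_t|\le\lambda^tr_0+C\eta L+C_1\Lambda_t/\sqrt{y_t}.\tag{26}$$

Let $X_t'$ be the radial projection of $X_t$ onto the ball of radius $C_1\Lambda_t/\sqrt{y_t}$. Let $\mathcal M_t$ be

$$y_t\big(\mathcal B(X'_t,\epsilon_t)+\bar Q(\epsilon_t)\big)\,1_{Z_t\le\Lambda_t}1_{t<\tau}$$

minus its conditional mean. Then $|\mathcal M_t|\le C\Lambda_t^2$, and the truncation of $Z_t$ changes the conditional mean by $O(\Lambda_t^{-2})$.

By Azuma's inequality, the bound

$$\Big|\sum_{k=s}^{t-1}\mathcal M_k\Big|\le\frac{t-s}{\Lambda_t}+\Lambda_t^6\tag{27}$$

fails with probability at most $2\exp(-c(t-s)\Lambda_t^{-6}-c\Lambda_t)$. Thus the bounds $Z_t\le\Lambda_t$ and (27) hold at all times up to $T$, outside an event of probability

$$C\sum_{t\le T}e^{-c\Lambda_t}\le Ce^{-cK^{1/10}}+CTe^{-cY^{1/10}}.$$

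We exclude this event. For $t<\min(\tau,T)$, equations (24)–(26) give

$$y_{t+1}-y_t=\alpha-\beta_my_t/d+\mathcal M_t+O\big((\lambda^tr_0+\eta L)y_t+c_0^{-1/2}\Lambda_t^{-2}\big).\tag{28}$$

The implied constant does not depend on $c_0$ or $r_0$.

**Step 4: The run stays near the orbit.** Choose $c_1$ so that the terms $\beta_my_t/d$ and $O(\eta Ly_t)$ in (28) total at most $\alpha/4$ whenever $y_t\le c_1Y$. Set $c_0=\min(c_1,\alpha)/8$. For large $K$ and $Y$, the last error term in (28) is also at most $\alpha/4$.

Let $1\le t\le\min(\tau,T)$. Let $s<t$ be the last time with $y_s\ge c_1Y$, or $s=0$ if there is none. Sum (28) from $s$ to $t-1$. Since $\lambda^{k-s}y_k\le\bar\lambda^{k-s}y_s$, the terms containing $r_0$ total at most $y_s/8$ for small $r_0$. The other terms proportional to $y_s$ at time $s$ total at most $y_s/8$ for large $Y$. Using (27), we obtain

$$y_t\ge\tfrac34y_s+\tfrac\alpha4(t-s)-\Lambda_t^6\ge2c_0\Lambda_t^{10}-\Lambda_t^6\ge c_0\Lambda_t^{10}.$$

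Now (26) gives $|X_t|<r$. Therefore $\tau>T$, which proves (a) and (b).

**Step 5: The limiting curve.** If $\eta Ld\le1$, then $d/2\le Y\le d$. Solve (28) using the weights $(1-\beta_m/d)^{t-1-k}$. The initial value and the three error terms contribute $O(K+\eta Ld^2+d^{4/5})$. By Abel summation and (27), the martingale contributes

$$O\big(\min(t,d)/\Lambda_t+\Lambda_t^6\big)=O(d^{9/10}).$$

Hence

$$y_t/d=\rho_m(1-e^{-\beta_mt/d})+O(\eta Ld+d^{-1/10}+K/d).$$

Finally, $\|g_t\|^2/\|a_t\|^2=(y_t/d)\big(1+O(|X_t|+|\epsilon_t|+\eta L)\big)$. Together with (26), this proves (c). ∎

### A.4 Proofs of Theorems 1 and 2

With probability at least $1-2e^{-cN}$, the projection $P_Wa_0$ satisfies [14]

$$\frac N{2d}\le\frac{\|P_Wa_0\|^2}{\|a_0\|^2}\le\frac{2N}d .$$

The forward differences satisfy $\|\tilde h-P_Wa_0\|\le\sqrt NL\tilde\delta/2$, which is a small multiple of $\|P_Wa_0\|$ by the choice of $\tilde\delta$. Algorithm 1 reproduces the normalized Gram matrix of the orbit exactly, using vectors in $W$. Hence $|X_0|\le r_0$ and $K=\Theta(N)$, so Lemmas 2 and 3 apply.

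By Lemma 3(a), both quantities in Theorem 1 equal $\|g_t\|^2/\|a_t\|^2+O(\eta L)$, and part (c) gives the curve. The constants follow from Lemma 2, equation (8) and $\nu=\pi^2m^{-3}(1+O(m^{-2}))$.

In Theorem 2, we have $1/(2\eta L)\le Y\le d$. By (a) and (b), the values $f(x_t)$ are nonincreasing, and

$$f(x_{t+1})\le f(x_t)-\frac c{dL}\|a_t\|^2\qquad(d\le t\le T).$$

Summing gives the first bound. The second follows from $\|a_t\|^2\ge2\mu(f(x_t)-f^*)$. ∎

### A.5 Proof of Theorem 3

**Step 1: The limiting chain.** Let $a=\nabla f(x_{-3})$. Measure gradients in units of $\|a\|/\sqrt d$ and displacements in units of $\eta\|a\|/\sqrt d$. Passing to a subsequence, assume that $\tilde\delta$ converges to a positive number in these units.

Over any fixed number of steps, the vectors $u_k$ become orthonormal, and the numbers $\xi_k=-\langle a,u_k\rangle$ converge in law to independent standard Gaussians. The Taylor remainders vanish because $\eta L\to0$.

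In the limiting recursion, $\psi_0>0$ almost surely. If $\psi_k>0$, then $s_k$ has a component along the new direction $u_k$, and $\phi_k$ has a conditional density. So the window is linearly independent and $\psi_{k+1}>0$ almost surely. The continuous mapping theorem therefore gives convergence in law of the inner products over any fixed number of steps.

Put $\omega_k=\sqrt{\psi_k}\,\xi_k$. By (4) and (9), the limiting chain satisfies, for $k\ge1$,

$$\phi_k=\psi_k+\omega_k-\omega_{k-1},\qquad\langle s_{k+1},s_k\rangle=\omega_k-\omega_{k-1},$$

$$\psi_k\le\|s_k\|^2\le3\psi_k+2\psi_{k-1},\qquad\frac{\phi_k^2}{\|s_k\|^2}\le\psi_{k+1}\le\sum_{j\le k}\xi_j^2.\tag{29}$$

We show that, for each $K_0$, it almost surely enters the open set $\mathcal O=\{|X|<r_0,\ \psi>K_0\}$.

**Step 2: Good times recur.** Call $t$ *good* if $\psi_t\ge\psi_{t-1}/2$ and $|\xi_{t-1}|\le10$. By (29), $\psi_t=O(t)$ almost surely. By the second Borel–Cantelli lemma, there are infinitely many $j$ such that $|\xi_k|\le10$ throughout $[j^2,\,j^2+3\log_2j]$. Either such an interval contains a good time, or $\psi$ at least halves at every step in it. For large $j$, the latter case produces a time $k$ with $\psi_{k-1},\psi_k\le1$.

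At any such $k$, with a fixed positive conditional probability, $3\le|\xi_k|\le10$ and $\xi_k$ has the sign of $\psi_k-\omega_{k-1}$. Then $\psi_{k+1}\ge9\psi_k/5$, so $k+1$ is good. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many good times.

**Step 3: From a good time to the orbit.** Let $t$ be good, and fix an integer $J$ and a large number $H$. Consider the event on which

- $|\xi_t|\le1$ if $\psi_t\ge H$, and $\xi_t\in[H,H+1]$ otherwise;
- $|\xi_k|\le1$ for $t<k\le t+J$.

Its conditional probability is bounded below in terms of $H$ and $J$. Since $t$ is good, (29) gives $\psi_{t+1}\ge(\sqrt{\psi_t}+\xi_t-15)^2/7$ on this event. Thus

$$\psi_{t+1}\ge\max(\psi_t,H)/8,\qquad|\omega_t|\le16\,\psi_{t+1}/\sqrt H .$$

Now let $H\to\infty$ with $J$ fixed. The following estimates are uniform over the state at time $t$. By induction using (29), for $t<k\le t+J$ we have $\psi_k\ge c_{k-t}\psi_{k-1}$ and $|\omega_k|+|\omega_{k-1}|=o(\psi_k)$, where $c_i>0$ depends only on $i$. So $s_k$ and $s_{k-1}$ are asymptotically orthogonal for $k\ge t+2$.

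Put $W_k=\psi_k^2/\|s_k\|^2$, which is comparable to $\psi_k$. For $k\ge t+2$, projecting onto the window gives

$$\psi_{k+1}\sim W_k+W_{k-1},\qquad\langle g_k,e_k\rangle\sim W_k .$$

By (9), $\|s_{k+1}\|^2\sim3W_{k-1}+W_{k-2}$ for $k\ge t+3$. The ratios $R_k=W_k/W_{k-1}$ therefore satisfy, up to factors $1+o(1)$,

$$R_{k+1}=\frac{(1+R_k)^2}{R_k}\cdot\frac{R_{k-1}}{3R_{k-1}+1}.\tag{30}$$

Moreover, $(R_{t+3},R_{t+4})$ lies in a compact subset of $(0,\infty)^2$ that is independent of $H$ and $J$.

Every positive solution of (30) tends to one. Indeed, $1/R_{k+1}\le\frac34+\frac1{4R_{k-1}}$ gives $\liminf R_k\ge1$. Next, $R_{k+1}\le(R_k+2+1/R_k)/3$ shows that $\bar R=\limsup R_k$ is finite. Finally, (30) gives $\bar R\le(1+\bar R)^2/(3\bar R+1)$, which forces $\bar R\le1$.

By compactness, we can choose $J$ so that every solution started in our compact set has, before time $t+J$, five consecutive terms as close to one as we wish. At that time, for large $H$, the quantities

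$$\|b_k\|^2,\quad\|s_{k-1}\|^2,\quad\langle b_k,s_{k-1}\rangle,\quad\langle a,b_k\rangle,\quad\langle a,s_{k-1}\rangle,$$

divided by $\psi_k$, are close to $1,2,0,1,1$. These are their values on the orbit. Also $\psi_k>K_0$ for large $H$. Each good time thus leads to $\mathcal O$ with conditional probability bounded below, so $\mathcal O$ is reached almost surely.

**Step 4: Return to finite dimension.** Given $\varepsilon>0$, choose $K_0\ge C$ with $Ce^{-cK_0^{1/10}}<\varepsilon$. By convergence in law, there is $t_0$ such that, for large $d$ and with probability at least $1-\varepsilon$, the algorithm meets the hypotheses of Lemma 3 with $K>K_0$ at a stopping time $\tau\le t_0$. The value of $K$ at that time is bounded in probability. Apply Lemma 3 from time $\tau$, noting that $Te^{-cY^{1/10}}\to0$.

Before $\tau$, the ratio $\|g_t\|/\|a_t\|$ is $O(d^{-1/2})$ in probability. Also $f(x_\tau)-f(x_0)=o(f(x_0)-f^*)$ in probability, since $\|a_0\|^2\le2L(f(x_0)-f^*)$. The bounded time shift is absorbed in the constants, so the argument of Appendix A.4 applies. Letting $\varepsilon\to0$ completes the proof. ∎

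### A.6 Proof of Proposition 1

Normalize $\|a\|=1$, so that $R_t=\|g_t\|^2$ is the squared cosine. For $t\ge1$, let $\varepsilon_t$ be the sum of $|\langle a,u_t\rangle|$, $|\langle a,u_{t-1}\rangle|$ and the absolute cosine between $u_t$ and $b_t$, taken as zero if $b_t=0$. Then $\mathbb E\varepsilon_t\le3/\sqrt d$.

If $\varepsilon_t\le1/2$, then $\|b_t\|$, $\|e_t\|=\|g_{t-1}\|$ and $\|e_{t-1}\|$ are all $O(\|s_t\|)$. Put $x=\|e_t\|/\|s_t\|$ and $\hat s=s_t/\|s_t\|$. We have

$$\langle\hat s,a\rangle=x\sqrt{R_{t-1}}+O(\varepsilon_t),\qquad|\langle\hat s,u_t\rangle|=x+O(\varepsilon_t).$$

The squares of these two numbers sum to at most $1+\varepsilon_t$, so $x^2(1+R_{t-1})\le1+O(\varepsilon_t)$. Since $R_t=\langle\hat s,a\rangle^2$, it follows that

$$R_t\le\varphi(R_{t-1})+C\varepsilon_t,\qquad\varphi(y)=\frac y{1+y}.$$

This inequality is trivial when $\varepsilon_t>1/2$. By Jensen's inequality, $\mathbb ER_t\le\varphi(\mathbb ER_{t-1})+C/\sqrt d$. The function $\varphi$ is increasing and subadditive, with $\varphi(1/t)=1/(t+1)$ and $y-\varphi(y)=y^2/(1+y)$. Induction from $R_0\le1$ now gives the claim. ∎
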